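\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\title{Row-sparse ah-symmetric reflexive generalized inverses by backward
elimination: sharp approximation guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times n}$ have rank $r$. Confining an ah-symmetric reflexive
generalized inverse of $A$ to $k\ge r$ rows raises its minimum sum of row norms
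by a factor called the \emph{loss}. Fampa and Lee proved that a volume local
search has loss at most $\sqrt{kr/(k-r+1)}$ for every row norm, a bound that is
never below $\sqrt r$. We prove that deleting rows greedily gives a better
guarantee for every row norm and all $2\le r\le k<n$. For the $2{,}1$-norm the
loss is at most $\sqrt{k(n-r+1)/(n(k-r+1))}$, which is less than $\sqrt2$ for
$k\ge2r$. This also improves on what A-optimal design yields, and it is
asymptotically the exact worst case when $r$ and $k-r$ are large compared with
$\sqrt n$. For an arbitrary row norm the loss is at most $1+2r/\sqrt{k-r+1}$.
For the $\ell_p$-norm on the rows it is at most $1+2r^{1/p}/\sqrt{k-r+1}$ if
$1\le p\le2$, and at most $2^{(p-1)/2}$ if $2\le p<\infty$ and $k\ge2r$. The
first of these two bounds has the best-possible order for all $k\ge r+\sqrt r$
when $1<p\le2$, and for $r+\sqrt r\le k\le r^{2-\eta}$, with any fixed $\eta>0$,
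when $p=1$. We also answer a question of Fampa and Lee: the $2{,}1$-norm loss of
a volume maximizer can be arbitrarily close to their bound.
\end{abstract}

\noindent\textbf{Keywords:} generalized inverse, row sparsity, $2{,}1$-norm,
greedy algorithm, approximation algorithm, uniform smoothness, optimal design.

\section{Introduction}\label{sec:intro}

Three of the four equations by which Penrose \cite{Penrose} characterized the
pseudoinverse $A^\dagger$ of $A\in\R^{m\times n}$ are
\[
 \text{(P1)}\ AHA=A,\qquad \text{(P2)}\ HAH=H,\qquad \text{(P3)}\ (AH)^\top=AH .
\]
A solution $H$ of these three is an \emph{ah-symmetric reflexive generalized
inverse}. It has rank $r:=\rank A$ and maps each $b\in\R^m$ to a minimizer of
$\norm{Ax-b}_2$. A zero row of $H$ removes one variable from all of these
least-squares fits at once. One therefore wants few nonzero rows, together with
a small sum of row norms.

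Suppose that only the rows in a $k$-element set $K$ may be nonzero. The
\emph{loss} of $K$ is the factor by which this restriction increases the minimum
sum of row norms. Two lines of work give bounds on it.
\begin{itemize}
\item \emph{Determinant and volume local search.} For $k=r$, the factor $r$ was
obtained in \cite{XFLP} for the $1$-norm and in \cite{PFLX25} for the
$2{,}1$-norm. Fampa and Lee \cite[Theorems~9 and~24]{FL} proved that a local
maximizer of the rank-$r$ volume of $A[\,\cdot\,,K]$ has loss at most
\begin{equation}\label{eq:FL}
 \sqrt{kr/(k-r+1)}
\end{equation}
for every row norm. They showed that the certificate behind their proof cannot
in general go below $\sqrt r$. They asked whether the actual $2{,}1$-norm loss of
a local maximizer is bounded for $k\ge2r$.
\item \emph{A-optimal design and subset selection.} The square of the minimum
$2{,}1$-norm is the value of a continuous A-optimal design problem
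\cite{Elfving,Sagnol}. Hence the rounding theorem of Nikolov, Singh and
Tantipongpipat \cite{NST} for designs with repetitions implies that some $K$ has
$2{,}1$-norm loss at most $\sqrt{k/(k-r+1)}$. The column-removal bound of
\cite{dHM,AB}, applied to the optimally weighted columns, implies
$\sqrt{(n-r+1)/(k-r+1)}$; see \cite{KO} for the current state of that problem.
To carry these bounds to another row norm, one multiplies them by its distance
to a Euclidean norm. That distance can be $\sqrt r$ in general, and
$r^{|1/p-1/2|}$ for the $\ell_p$-norm.
\end{itemize}

\medskip\noindent\textbf{Contribution.} We choose $K$ by backward elimination:
starting from all rows, we repeatedly delete the row that is cheapest to lose.
For $r\le k<n$, put
\begin{equation}\label{eq:Gamma}
 \Gamma:=\frac{k(n-r+1)}{n(k-r+1)}=1+\frac{(r-1)(n-k)}{n(k-r+1)},\qquad
 \tau:=\frac{r(n-k)}{(n+1)(k-r+1)} .
\end{equation}
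Note that $\Gamma\le1+\tau$ and $0<\tau<r/(k-r+1)$. We prove the following.
\begin{enumerate}
\item A \emph{guarantee} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
The loss is at most
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
$\sqrt\Gamma$ & for the $2{,}1$-norm,\\
$\min\{\sqrt{r\Gamma},\ 1+2r/\sqrt{k-r+1}\}$ & for every row norm,\\
$1+2r^{1/p}/\sqrt{k-r+1}$ & for the $\ell_p$-norm on the rows, $1\le p\le2$,\\
$((k+1)/(k-r+1))^{(p-1)/2}$ & for the $\ell_p$-norm on the rows, $2\le p<\infty$.
\end{tabular}
\end{center}
For $r\ge2$, the first bound is smaller than \eqref{eq:FL} by a factor of more
than $\sqrt r$. The second is always smaller than \eqref{eq:FL}, and it gains a
factor of order $\sqrt{k/r}$ for $k\le r^2$.
\item \emph{Exactness for the $2{,}1$-norm} (Theorem~\ref{thm:two}). If
$\min\{r,k-r\}/\sqrt n\to\infty$, there are matrices on which every $k$-subset
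has loss at least $(1-o(1))\sqrt\Gamma$.
\item \emph{Optimal order for other norms} (Theorem~\ref{thm:p} and
Corollary~\ref{cor:p}). For fixed $p\in(1,2]$ and all $k\ge r+\sqrt r$, the
worst-case loss of the best support has order $1+r^{1/p}/\sqrt{k-r+1}$. For the
$1$-norm the same holds up to $k=r^{2-\eta}$, for any fixed $\eta>0$.
\item A \emph{limitation of volume maximization} (Proposition~\ref{prop:vol}).
When $r$ divides $k$, the $2{,}1$-norm loss of a unique volume maximizer can be
arbitrarily close to \eqref{eq:FL}. This answers the question of \cite{FL}, and
it shows that a different algorithm is needed.
\end{enumerate}
Unlike the support in \cite{FL}, ours depends on the row norm.
Remark~\ref{rem:dep} explains why it must.

\medskip\noindent\textbf{What is borrowed and what is added.} The problem and
its reduction come from \cite{FL,PFLX24}. Greedy removal, analysed by the
Sherman--Morrison formula and a sum of leverage scores, is the method of
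\cite{dHM,AB} for the Frobenius norm. Our smoothing of a norm is a Moreau
envelope \cite{Moreau} of its square. That smoothness permits sparse
\emph{approximate} representations goes back to Maurey \cite{Pisier}; here
(P1)--(P3) must hold exactly. The lower bounds use Kashin's theorem
\cite{Kashin}, DeVore's polynomial incidence vectors \cite{DeVore}, and the
coherence argument of \cite[Proposition~18]{FL}. Tail bounds with a quadratic
exponent, like the one in Lemma~\ref{lem:gauss}, appear in Szarek's work on
Gaussian singular values \cite{Szarek}.

The main new step is Theorem~\ref{thm:del}, a deletion inequality for sums of
row norms that holds for every smooth norm. It accounts for the norm saved in
the deleted row as well as the norm added to the others. In the Euclidean case
this makes $\Gamma$ smaller than the squares of the two earlier bounds above, by
the factors $(n-r+1)/n$ and $k/n$, and Theorem~\ref{thm:two} shows that nothing
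further can be gained asymptotically. To our knowledge, the guarantees for
non-Euclidean row norms and the lower bounds on the loss of the best support are
new as well.

\medskip\noindent\textbf{Notation.} We put $N:=\{1,\ldots,n\}$ and
$K-j:=K\setminus\{j\}$. A matrix $W$ has rows $W_{i\cdot}$, columns
$W_{\cdot j}$ and submatrices $W[S,T]$, and
$\norm{W}_{p,1}:=\sum_i\norm{W_{i\cdot}}_p$; the case $p=1$ is the entrywise
$1$-norm. We call $W$ \emph{supported on} $K$ if $W_{i\cdot}=0$ for $i\notin K$.
A \emph{Gaussian matrix} has independent standard normal entries.

\section{Reduction and two classes of norms}\label{sec:red}

Assume $r\ge1$, and write $A=U_1R$, where $U_1\in\R^{m\times r}$ has orthonormal
columns and $R\in\R^{r\times n}$ has columns $r_1,\ldots,r_n$.

\begin{lemm}[{\cite{PFLX24}; see \cite[Lemma~1]{FL}}]\label{lem:param}
The ah-symmetric reflexive generalized inverses of $A$ are the matrices
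$XU_1^\top$ with $X\in\R^{n\times r}$ and $RX=I_r$.
\end{lemm}

A row norm $\mu$ on $\R^m$ thus enters only through the norm $f(x):=\mu(U_1x)$
on $\R^r$. For any norm $f$ on $\R^r$ and any $K\subseteq N$, let
\begin{equation}\label{eq:z}
 z_f(K):=\min\Big\{\sum_{i\in K}f(x_i):\ \sum_{i\in K}r_ix_i^\top=I_r\Big\},
 \qquad z_f^*:=z_f(N),
\end{equation}
with $z_f(K):=\infty$ if $\rank R[\,\cdot\,,K]<r$. The loss of $K$ is
$z_f(K)/z_f^*$. For $\mu=\norm{\cdot}_p$ we write $z_p(K)$ and $z_p^*$.

\begin{defi}
Let $\sigma,d\ge1$. A norm $f$ is \emph{$\sigma$-smooth} if
\[
 f(x+y)^2+f(x-y)^2\le2f(x)^2+2\sigma f(y)^2\quad\text{for all }x,y .
\]
It is \emph{$d$-Euclidean} if $f\le|\cdot|\le df$ for some norm $|\cdot|$ given
by an inner product.
\end{defi}

We use three classical facts. For $2\le p<\infty$ the $\ell_p$-norm is
$(p-1)$-smooth \cite{BCL}, and hence so is its restriction to any subspace.
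Every norm on $\R^r$ is $\sqrt r$-Euclidean \cite{John}. The restriction of the
$\ell_p$-norm to an $r$-dimensional subspace is $r^{|1/p-1/2|}$-Euclidean
\cite{Lewis}.

If $f$ is $\sigma$-smooth, the convex function $t\mapsto f(x+ty)^2$ becomes
concave when $\sigma t^2f(y)^2$ is subtracted, so it is differentiable. A convex
function that is differentiable along every line is differentiable. Hence $f$ is
differentiable away from $0$, and the concavity gives
\begin{equation}\label{eq:taylor}
 f(x+ty)^2\le1+2t\langle\nabla f(x),y\rangle+\sigma t^2
 \qquad\text{whenever }f(x)=f(y)=1,\ t\in\R .
\end{equation}

The next lemma replaces an arbitrary norm by a smooth one, with a trade-off
between smoothness and distortion.

\begin{lemm}\label{lem:smooth}
Let $f$ be $d$-Euclidean, with $|\cdot|$ as in the definition. Let $\sigma\ge1$
and $\alpha:=\sqrt{\sigma-1}/d$, and define
\[
 f_\sigma(x):=\min\big\{(f(u)^2+|v|^2)^{1/2}:\ x=\alpha u+v\big\}.
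\]
Then $f_\sigma$ is a $\sigma$-smooth norm, and for every $K$,
\[
 \frac{z_f(K)}{z_f^*}\le\Big(1+\frac{d^2-1}{\sigma}\Big)^{1/2}\,
 \frac{z_{f_\sigma}(K)}{z_{f_\sigma}^*} .
\]
\end{lemm}

\begin{proof}
The function $f_\sigma$ is a quotient of a norm on $\R^{2r}$, so it is a norm.
Let $(u,v)$ attain the minimum for $x$. By the Cauchy--Schwarz inequality,
\[
 |x|\le\alpha d f(u)+|v|\le\sqrt\sigma\,f_\sigma(x),\qquad
 f(x)\le\alpha f(u)+|v|\le\sqrt{1+\alpha^2}\,f_\sigma(x).
\]
The pairs $(u,v\pm y)$ are feasible for $x\pm y$. The parallelogram law and the
first inequality, applied to $y$, give
\[
 f_\sigma(x+y)^2+f_\sigma(x-y)^2\le2f_\sigma(x)^2+2|y|^2
 \le2f_\sigma(x)^2+2\sigma f_\sigma(y)^2 .
\]
The pair $(\alpha d^2x/\sigma,\,x/\sigma)$ is feasible for $x$, which yields
$f_\sigma(x)^2\le d^2f(x)^2/\sigma$. So the squared loss for $f$ is at most
$(1+\alpha^2)d^2/\sigma=1+(d^2-1)/\sigma$ times the squared loss for $f_\sigma$.
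\end{proof}

\section{A bound for the loss of deleting one row}\label{sec:del}

\begin{theo}\label{thm:del}
Let $f$ be $\sigma$-smooth, and let $K\subseteq N$ have $|K|=l>r$ and
$z_f(K)<\infty$. Then some $j\in K$ satisfies
$z_f(K-j)^2\le\gamma_l\,z_f(K)^2$, where
\[
 \gamma_l:=1-\frac1{l^2}+\frac{\sigma r(l-1)}{l^2(l-r)} .
\]
\end{theo}

\begin{proof}
Put $z:=z_f(K)$ and $\lambda:=\gamma_l-1$. Because $r(l-1)\ge l-r$, we have
$\lambda\ge0$. Let $(x_i)_{i\in K}$ be optimal in \eqref{eq:z}. If some $x_j$ is
zero, that $j$ will do. Otherwise write $x_i=zw_iy_i$, with $f(y_i)=1$,
$0<w_i<1$ and $\sum_{i\in K}w_i=1$.

\emph{Multipliers and leverage scores.} The objective is differentiable at the
optimum, so there is $\Lambda\in\R^{r\times r}$ with
$\nabla f(y_i)=\nabla f(x_i)=\Lambda^\top r_i$ for $i\in K$. By homogeneity,
$\langle\Lambda^\top r_i,y_i\rangle=1$. Let $G:=\sum_{i\in K}w_ir_ir_i^\top$,
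which is nonsingular, and let $h_j:=w_jr_j^\top G^{-1}r_j$. Then
$\sum_{j\in K}h_j=r$.

\emph{Redistributing one row.} Fix $j$ with $h_j<1$. Then
$G_j:=G-w_jr_jr_j^\top$ is nonsingular. For $i\in K-j$, put
$c_i:=w_jr_i^\top G_j^{-1}r_j$. Using the Sherman--Morrison formula in the last
step, we get
\begin{equation}\label{eq:c}
 \sum_{i\in K-j}w_ic_ir_i=w_jr_j,\qquad
 \sum_{i\in K-j}w_ic_i^2=w_j^2\,r_j^\top G_j^{-1}r_j=\frac{w_jh_j}{1-h_j}.
\end{equation}
By the first identity, the vectors $zw_i(y_i+c_iy_j)$, $i\in K-j$, are feasible
for $z_f(K-j)$. The same identity gives
\[
 \sum_{i\in K-j}w_ic_i\langle\nabla f(y_i),y_j\rangle
 =w_j\langle\Lambda^\top r_j,y_j\rangle=w_j .
\]
The Cauchy--Schwarz inequality, \eqref{eq:taylor} and \eqref{eq:c} now yield
\begin{equation}\label{eq:score}
\begin{aligned}
 \frac{z_f(K-j)^2}{z^2}&\le(1-w_j)\sum_{i\in K-j}w_i\,f(y_i+c_iy_j)^2\\
 &\le(1-w_j)\Big(1+w_j+\frac{\sigma w_jh_j}{1-h_j}\Big)
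 =1-w_j^2+\sigma w_j(1-w_j)\frac{h_j}{1-h_j}.
\end{aligned}
\end{equation}

\emph{Choosing the row.} For $0<w<1$, define
\[
 \psi(w):=\frac{\lambda+w^2}{\lambda+w^2+\sigma w(1-w)} .
\]
If $h_j\le\psi(w_j)$, then $h_j<1$ and the right-hand side of \eqref{eq:score}
is at most $1+\lambda$. So it is enough to find such a $j$.

The denominator of $\psi$ is positive, and it is concave in $w$ because
$\sigma\ge1$. The map $(v,t)\mapsto\norm{v}_2^2/t$ is jointly convex and is
nonincreasing in $t>0$. Taking $v=(\sqrt\lambda,w)$ shows that $\psi$ is convex.
Moreover $\lambda+l^{-2}=\sigma l^{-1}(1-l^{-1})\,r/(l-r)$, so $\psi(1/l)=r/l$.
By Jensen's inequality,
\[
 \sum_{j\in K}\psi(w_j)\ge l\,\psi(1/l)=r=\sum_{j\in K}h_j ,
\]
and hence $h_j\le\psi(w_j)$ for some $j$.
\end{proof}

\section{Backward elimination down to $k$ rows}\label{sec:elim}

\begin{defi}
\emph{Backward elimination for $f$} starts with $K:=N$. While $|K|>k$, it
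replaces $K$ by $K-j$ for an index $j\in K$ that minimizes $z_f(K-j)$.
\end{defi}

\begin{theo}\label{thm:main}
Let $r\le k<n$, and let $\Gamma$ and $\tau$ be as in \eqref{eq:Gamma}.
\begin{enumerate}
\item If $f$ is $\sigma$-smooth, backward elimination for $f$ returns a
$k$-subset $K$ with
\[
 z_f(K)\le\sqrt{\Gamma\,(1+\tau)^{\sigma-1}}\;z_f^* .
\]
\item If $f$ is $d$-Euclidean, then, for an explicit $\sigma$ depending only on
$d,r,k,n$, backward elimination for $f_\sigma$ returns a $k$-subset $K$ with
\[
 z_f(K)\le\min\big\{d\sqrt\Gamma,\ 1+2d\sqrt\tau\big\}\;z_f^* .
\]
\end{enumerate}
\end{theo}

\begin{proof}
(1) By Theorem~\ref{thm:del}, the squared loss is at most
$\prod_{l=k+1}^n\gamma_l$. With $u_l:=r/(l(l-r+1))$, we have
\[
 \gamma_l=\frac{(l-1)(l-r+1)}{l(l-r)}\,\big(1+(\sigma-1)u_l\big),\qquad
 \frac1{1-u_l}=\frac{l(l-r+1)}{(l+1)(l-r)} .
\]
Also $1+(\sigma-1)u_l\le e^{(\sigma-1)u_l}\le(1-u_l)^{-(\sigma-1)}$. The claim
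follows from the two telescoping products
\[
 \prod_{l=k+1}^n\frac{(l-1)(l-r+1)}{l(l-r)}=\Gamma,\qquad
 \prod_{l=k+1}^n\frac1{1-u_l}=\frac{(k+1)(n-r+1)}{(n+1)(k-r+1)}=1+\tau .
\]

(2) By part (1) and Lemma~\ref{lem:smooth}, each $\sigma\ge1$ gives squared loss
at most
\begin{equation}\label{eq:trade}
 \Big(1+\frac{d^2-1}\sigma\Big)\Gamma(1+\tau)^{\sigma-1}
 \le\Big(1+\frac{d^2}\sigma\Big)e^{\sigma\tau}.
\end{equation}
It suffices to achieve each of the two claimed bounds with some $\sigma$. At
$\sigma=1$ the left-hand side is $d^2\Gamma$. If $\tau\ge1/3$, this also gives
the second bound, because $\Gamma\le1+\tau\le4\tau$.

If $\tau<1/3$, put $\xi:=d\sqrt\tau$ and $\sigma:=\xi/((1+\xi)\tau)$. As
$\xi\ge\sqrt\tau$, we have $\sigma\ge1/(\sqrt\tau+\tau)>1$. The right-hand side
of \eqref{eq:trade} becomes $(1+\xi+\xi^2)e^{\xi/(1+\xi)}$. For $\xi\le1$ this
is at most $(1+\xi+\xi^2)(1+\xi)\le(1+2\xi)^2$. For $\xi\ge1$ it is at most
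$3(1+\xi+\xi^2)\le(1+2\xi)^2$.
\end{proof}

\begin{coro}\label{cor:main}
Let $r\le k<n$, and let $\mu$ be a norm on $\R^m$. Some ah-symmetric reflexive
generalized inverse $H$ of $A$ with at most $k$ nonzero rows has
$\sum_i\mu(H_{i\cdot})$ within the following factor of the minimum over all
ah-symmetric reflexive generalized inverses:
\begin{enumerate}
\item $\sqrt\Gamma$, if $\mu=\norm\cdot_2$;
\item $\min\{\sqrt{r\Gamma},\,1+2r/\sqrt{k-r+1}\}$, for every $\mu$;
\item $1+2r^{1/p}/\sqrt{k-r+1}$, if $\mu=\norm\cdot_p$ with $1\le p\le2$;
\item $((k+1)/(k-r+1))^{(p-1)/2}$, if $\mu=\norm\cdot_p$ with $2\le p<\infty$;
\item $e$, if $\mu=\norm\cdot_\infty$, $m\ge3$ and $k\ge2r\ln m$.
\end{enumerate}
\end{coro}

\begin{proof}
For (1)--(4), apply Lemma~\ref{lem:param} and Theorem~\ref{thm:main} with
$\sigma=1$, $d=\sqrt r$, $d=r^{1/p-1/2}$ and $\sigma=p-1$, respectively. For (5),
take $p:=2\ln m$. Then
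$\norm\cdot_\infty\le\norm\cdot_p\le\sqrt e\,\norm\cdot_\infty$, and the factor in
(4) is at most $\sqrt e$ because $k\ge pr$.
\end{proof}

\begin{rema}
If an optimal solution has $n_0>k$ nonzero rows, we may apply the theorem to
those columns of $A$ alone, which replaces $n$ by $n_0$. Even without this, the
$2{,}1$-norm guarantee is informative at moderate sizes. For the instance S4 of
\cite[Table~1]{FL}, where $n=200$ and $r=100$, the two guarantees are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$k$ & 100 & 110 & 125 & 150 & 175\\ \hline
bound \eqref{eq:FL} & 100.00 & 31.62 & 21.93 & 17.15 & 15.17\\
$\sqrt\Gamma$ & 7.11 & 2.25 & 1.56 & 1.22 & 1.08
\end{tabular}
\end{center}
\end{rema}

\begin{rema}[Dependence on the norm]\label{rem:dep}
On the instances of \cite[Example~19]{FL}, every $K\ne N$ of rank $r$ omits an
index $j$ such that $\norm c_1\ge\sqrt r$ whenever $R[\,\cdot\,,K]c=r_j$. For the
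norm $f(x):=|\langle r_j,x\rangle|+\delta\norm x_2$, the objective in
\eqref{eq:z} is $\norm{Xr_j}_1+\delta\norm X_{2,1}$, so $z_f(K)\ge\sqrt r$.
Inverting a basis that contains $r_j$ shows that $z_f^*\le1+O(\delta)$. Thus no
single support has a guarantee below $\sqrt r$ for all norms at once.
\end{rema}

\subsection{Polynomial running time}

\begin{prop}\label{prop:poly}
Let $\epsilon\in(0,1]$. Backward elimination evaluates $z_f$ at most $n^2$
times. If each value $z_f(K')$ is replaced by an estimate between $z_f(K')$ and
$(1+\epsilon/(2n))z_f(K')$, the bounds of Theorem~\ref{thm:main} grow by a factor
of at most $1+\epsilon$. In particular, for rational $A$, a $k$-subset with
$z_2(K)\le(1+\epsilon)\sqrt\Gamma\,z_2^*$ can be found deterministically in time
polynomial in $1/\epsilon$ and the encoding length of $A$.
\end{prop}

\begin{proof}
There are fewer than $n$ steps, each with at most $n$ candidates. Each step picks
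a candidate within the factor $1+\epsilon/(2n)$ of the best one, and
$(1+\epsilon/(2n))^n\le1+\epsilon$. Gaussian elimination decides whether
$z_2(K')$ is finite. If it is, it is the value of a second-order-cone program
with rational data, which can be approximated in polynomial time
\cite[Remark~16]{FL}.
\end{proof}

\begin{rema}[Arbitrary row norms]
For a general norm $f$, one optimal solution $(x_i)$ of the unrestricted problem
is all that is needed; for the $1$-norm it comes from a linear program. Let $g$
be the norm with unit ball $\conv\{\pm x_i/f(x_i):x_i\ne0\}$. Then $g\ge f$ and
$z_g^*=z_f^*$, so the loss for $f$ is at most the loss for $g$. Khachiyan's
algorithm \cite{Khachiyan} finds an inner product showing that $g$ is
$\sqrt{(1+\epsilon)r}$-Euclidean, in a number of arithmetic operations
polynomial in $n$ and $1/\epsilon$. Each $z_{g_\sigma}(K')$ is then a
second-order-cone program of polynomial size. So at most $n^2$ such programs give
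the bound of Corollary~\ref{cor:main}(2), up to a factor $1+O(\epsilon)$.
\end{rema}

\subsection{Limits of volume maximization}

All of our lower bounds are easier to describe with a right-hand side other than
the identity. For $C\in\R^{r\times n}$ of rank $r$ and $B\in\R^{r\times t}$ of
rank $t$, let
\[
 \zeta_p(K):=\min\{\norm X_{p,1}:\ CX=B,\ X\text{ supported on }K\},
\]
with $\min\emptyset:=\infty$.

\begin{lemm}\label{lem:rhs}
For each $\delta>0$ there is a nonsingular $M\in\R^{r\times r}$ such that
$A:=M^{-1}C$ satisfies $z_p^*\le\zeta_p(N)+\delta$ and $z_p(K)\ge\zeta_p(K)$ for
all $K$.
\end{lemm}

\begin{proof}
Complete $B$ to a nonsingular matrix $[\,B\ \ B'\,]$, and put
$M:=[\,B\ \ \epsilon B'\,]$ with $\epsilon>0$. As $A$ has full row rank, its
ah-symmetric reflexive generalized inverses are its right inverses, that is, the
solutions of $CH=M$. The first $t$ columns of such an $H$ solve $CX=B$, so
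$z_p(K)\ge\zeta_p(K)$. If $X$ attains $\zeta_p(N)$, then
$H:=[\,X\ \ \epsilon C^\dagger B'\,]$ solves $CH=M$, and
$\norm H_{p,1}\le\zeta_p(N)+\delta$ for small $\epsilon$.
\end{proof}

\begin{prop}\label{prop:vol}
Let $k=\kappa r$ with $\kappa$ a positive integer, and let
$0<\rho<\sqrt{kr/(k-r+1)}$. There is $A\in\R^{r\times(k+1)}$ of rank $r$ such
that $\det(A[\,\cdot\,,K]A[\,\cdot\,,K]^\top)$ has exactly one local maximizer
$K$ among $k$-subsets with respect to single swaps, and $z_2(K)/z_2^*>\rho$.
\end{prop}

\begin{proof}
Choose $\theta$ with $\rho/r<\theta<\sqrt{\kappa/(k-r+1)}$, and let $B\in\R^r$
have all entries equal to $\theta$. Let $C:=[\,I_r\ \cdots\ I_r\ \ B\,]$, with
$\kappa$ identity blocks, and let $K:=\{1,\ldots,k\}$. Every other $k$-subset is
one swap away from $K$. For the matrix $C$, that swap multiplies the determinant
by
\[
 \frac{\det(\kappa I_r+BB^\top-e_ie_i^\top)}{\kappa^r}
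 =\Big(1+\frac{r\theta^2}\kappa\Big)\Big(1-\frac1\kappa\Big)+\frac{\theta^2}{\kappa^2}
 =1-\frac1\kappa+\frac{(k-r+1)\theta^2}{\kappa^2}<1 ,
\]
where $e_i$ is the column removed. So $K$ is the only local maximizer, and this
remains true for $M^{-1}C$. Because $\zeta_2(K)=r\theta>\rho$ and
$\zeta_2(N)\le1$, Lemma~\ref{lem:rhs} completes the proof.
\end{proof}

\subsection{Matching the guarantee for the $2{,}1$-norm}

Let $L_p(r,k,n)$ be the supremum of $\min_{|K|=k}z_p(K)/z_p^*$ over all
rank-$r$ matrices with $n$ columns, and let $L_p(r,k):=\sup_{n>k}L_p(r,k,n)$. No
method of choosing $K$ can have a better guarantee than these quantities. To
bound them from below, we need an estimate for one support whose failure
probability survives a union bound over all supports.

\begin{lemm}\label{lem:gauss}
Let $1\le q<t\le a\le b$ be integers, and let $\beta>0$. Let $C$ be an
$a\times b$ Gaussian matrix, and let $B\in\R^{a\times t}$ be fixed, with
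orthonormal columns. With probability at least $1-\binom bq\beta^{-q^2}$, every
solution of $CX=B$ satisfies
\[
 \norm X_{2,1}^2\ge\frac{(t-q)^2\,b}{\beta\,(t+2q)(b-a+t+2q)} .
\]
\end{lemm}

\begin{proof}
By rotation invariance, assume that $B$ consists of the first $t$ columns of
$I_a$. Let $C_1$ be the first $t$ rows of $C$, and let $\Pi$ be the orthogonal
projector onto the null space of the remaining rows. Its range is a uniformly
distributed subspace of dimension $\nu:=b-a+t$, independent of $C_1$. Put
$Y:=\Pi C_1^\top\in\R^{b\times t}$. If $CX=B$, then $\Pi X=X$, and so
$Y^\top X=I_t$.

\emph{Volumes spanned by $q$ rows of $Y$.} For $s\ge q$, let $Z_s$ be a
$q\times s$ Gaussian matrix. By Gram--Schmidt orthogonalization,
$\det(Z_sZ_s^\top)$ is a product of independent $\chi^2$ variables with
$s,\ldots,s-q+1$ degrees of freedom. Hence
\[
 m_s:=\E\big[\det(Z_sZ_s^\top)^q\big]=\prod_{i,j=0}^{q-1}(s-i+2j).
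\]
Fix a set $J$ of $q$ row indices, and let
$\Delta_J:=\det(Y[J,\cdot\,]Y[J,\cdot\,]^\top)$. Given $\Pi$, the matrix
$Y[J,\cdot\,]$ is distributed as $\Pi[J,J]^{1/2}Z_t$. Therefore
$\E[\Delta_J^q]=m_t\,\E[(\det\Pi[J,J])^q]$.

To find the last factor, write $Z_b=(Z_bZ_b^\top)^{1/2}O$. Here $O$ is uniformly
distributed among matrices with orthonormal rows and is independent of
$Z_bZ_b^\top$. For a fixed orthogonal projector $\Pi_0$ of rank $\nu$,
\[
 \det(Z_b\Pi_0Z_b^\top)=\det(Z_bZ_b^\top)\det(O\Pi_0O^\top).
\]
The left-hand side is distributed as $\det(Z_\nu Z_\nu^\top)$, and
$O\Pi_0O^\top$ as $\Pi[J,J]$. So $\E[(\det\Pi[J,J])^q]=m_\nu/m_b$. As
$(\nu+x)/(b+x)$ is nondecreasing in $x>-b$,
\[
 \E[\Delta_J^q]=\frac{m_tm_\nu}{m_b}\le\Big(\frac{(t+2q)(\nu+2q)}b\Big)^{q^2}.
\]
Put $\theta:=(\beta(t+2q)(\nu+2q)/b)^{1/2}$. By Markov's inequality and a union
bound, with the stated probability we have $\Delta_J\le\theta^{2q}$ for every
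$J$.

\emph{A dual solution.} On this event, select rows of $Y$ one at a time, each at
distance more than $\theta$ from the span of the earlier ones, for as long as
possible. Fewer than $q$ rows get selected, since $q$ of them would give
$\Delta_J>\theta^{2q}$. Let $P$ be the orthogonal projector onto the orthogonal
complement of their span in $\R^t$. Every row of $YP$ has Euclidean norm at most
$\theta$. Hence, if $CX=B$,
\[
 t-q\le\tr P=\tr\big((YP)^\top X\big)\le\theta\,\norm X_{2,1}.\qedhere
\]
\end{proof}

\begin{theo}\label{thm:two}
If $r\le k<n$ vary so that $\min\{r,k-r\}/\sqrt n\to\infty$, then
\[
 L_2(r,k,n)=(1-o(1))\sqrt{\frac{k(n-r+1)}{n(k-r+1)}} .
\]
If $(k-r)/\sqrt r\to\infty$, then $L_2(r,k)=(1-o(1))\sqrt{k/(k-r+1)}$.
\end{theo}

\begin{proof}
The upper bounds are Corollary~\ref{cor:main}(1). For the first lower bound, put
$\omega:=\min\{r,k-r\}/\sqrt n$, and take
\[
 q:=\lceil\omega^{1/3}\sqrt n\,\rceil,\qquad
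 t:=\lceil\omega^{2/3}\sqrt n\,\rceil,\qquad\beta:=6^{n/q^2}.
\]
Then $\beta\to1$, $q=o(t)$ and $t=o(\min\{r,k-r\})$. Let $C$ be an $r\times n$
Gaussian matrix, and let $B$ consist of $t$ columns of $I_r$. Because
$\binom nk\binom kq\le3^n$, with probability at least $1-2^{-n}$ the conclusion
of Lemma~\ref{lem:gauss} holds for all $C[\,\cdot\,,K]$ with $|K|=k$.

The mean of the inverse Wishart matrix $(CC^\top)^{-1}$ is $I_r/(n-r-1)$, so
\[
 \E[\zeta_2(N)^2]\le n\,\E\norm{C^\dagger B}_F^2=\frac{nt}{n-r-1}.
\]
Hence some $C$ of rank $r$ in the above event has
$\zeta_2(N)^2\le nt/((1-2^{-n})(n-r-1))$. By Lemma~\ref{lem:rhs},
\[
 L_2(r,k,n)^2\ge\frac{1-2^{-n}}\beta\cdot\frac{(t-q)^2}{t(t+2q)}\cdot
 \frac{k(n-r-1)}{n(k-r+t+2q)}=(1-o(1))\,\Gamma .
\]

For the second statement, pass to a subsequence on which $k/r$ either tends to
infinity or is bounded. In the first case, $L_2\ge1$ suffices. In the second,
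$r\to\infty$, and $n:=\lceil\sqrt r\,\min\{r,k-r\}\rceil$ satisfies
$n/r\to\infty$ and $\omega\to\infty$. So the first statement applies, with
$\Gamma=(1-o(1))k/(k-r+1)$.
\end{proof}

\subsection{Matching the guarantee for other norms on the rows}

We use the following fact. There is an absolute constant $c_0>0$ such that, with
probability tending to $1$ as $r\to\infty$, a $4r\times3r$ Gaussian matrix $W$
satisfies
\begin{equation}\label{eq:kashin}
 \norm{Wy}_1\ge c_0\,r\,\norm y_2\quad\text{for all }y\in\R^{3r}.
\end{equation}
Indeed, with probability tending to $1$, the ratio $\norm x_1/\norm x_2$ is at
least a constant times $\sqrt r$ on the range of $W$, by Kashin's theorem
\cite{Kashin}, and so is the least singular value of $W$, by
\cite[Theorem~II.13]{DS}.

\begin{theo}\label{thm:p}
There is an absolute constant $c>0$ such that, for $1\le p\le2$, $0<\eta\le1$
and $r+\sqrt r\le k\le\max\{2r,r^{2-\eta}\}$,
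\[
 L_p(r,k)\ge c\,\eta\,\frac{r^{1/p}}{\sqrt{k-r+1}} .
\]
\end{theo}

\begin{proof}
If $A$ has $r$ rows, then $z_p(K)\ge r^{1/p-1}z_1(K)$ and $z_p^*\le z_1^*$. So it
suffices to find a rank-$r$ matrix with $r$ rows on which every $k$-subset has
$1$-norm loss at least $c\eta r/\sqrt{k-r+1}$. A loss is never below $1$, so we
may assume that $r/\sqrt{k-r+1}$, and hence $r$, exceeds any fixed constant. In
each of two ranges we construct $C$ and $B$ and then apply Lemma~\ref{lem:rhs}.

\emph{The range $k\le2r$.} Put $n:=4r$, $s:=k-r$, $q:=\lceil\sqrt r\,\rceil\le s$
and $\beta:=2^9$. Let $X_0\in\{0,1\}^{n\times r}$ have columns with pairwise
disjoint supports of size $4$. Let $W$ be an $n\times3r$ Gaussian matrix, let
$C\in\R^{r\times n}$ have the range of $W$ as its null space, and put $B:=CX_0$.
Almost surely $\rank B=r$, and clearly $\zeta_1(N)\le4r$. With
$\bar K:=N\setminus K$, the solutions of $CX=B$ supported on $K$ are the matrices
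\[
 X=X_0-WZ\qquad\text{with}\qquad W[\bar K,\cdot\,]\,Z=X_0[\bar K,\cdot\,].
\]

For $|K|=k$, let $T_K$ index the nonzero columns of $X_0[\bar K,\cdot\,]$. These
columns are orthogonal and have norm at least $1$, and $|T_K|\ge r-k/4\ge r/2$.
For each $K$ and each $T\subseteq T_K$ with $|T|=2q$, apply
Lemma~\ref{lem:gauss} to $W[\bar K,\cdot\,]$ and the normalized columns of
$X_0[\bar K,T]$. The parameters are $t=2q$, $b=3r$ and $b-a=s$. The total failure
probability is at most $2^{4r}2^r2^{3r}2^{-9r}=2^{-r}$. So we can fix $W$ for
which $\rank B=r$ and all these conclusions hold, as well as \eqref{eq:kashin}.

Take any $K$, $Z$ and $T$ as above. Normalizing the right-hand sides only
shrinks the columns of $Z$, so
\[
 2qb\,\max_{j\in T}\norm{Z_{\cdot j}}_2^2\ge b\,\norm{Z[\,\cdot\,,T]}_F^2
 \ge\norm{Z[\,\cdot\,,T]}_{2,1}^2\ge\frac{qb}{4\beta(s+4q)}\ge\frac{qb}{20\beta s}.
\]
As $T$ was arbitrary, fewer than $2q$ indices $j\in T_K$ have
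$\norm{Z_{\cdot j}}_2<(40\beta s)^{-1/2}$. By \eqref{eq:kashin},
\[
 \norm X_{1,1}\ge\norm{WZ}_{1,1}-4r
 \ge\Big(\frac r2-2q\Big)\frac{c_0r}{\sqrt{40\beta s}}-4r .
\]
For large $r$, it follows that $\zeta_1(K)/\zeta_1(N)$ is at least an absolute
constant times $r/\sqrt s$.

\emph{The range $2r<k\le r^{2-\eta}$.} Put $x:=r/\sqrt k$. Then
$x\ge r/\sqrt{2(k-r+1)}$, so we may assume $x\ge64$. By Bertrand's postulate,
there is a prime $q$ with $x/8\le q\le x/4$. It satisfies
$q\ge\sqrt x\ge r^{\eta/4}$. Put
\[
 t:=\lfloor r/2\rfloor,\qquad b:=\lceil2k/t\rceil\le7k/r,\qquad
 D:=\lfloor4/\eta\rfloor .
\]
Because $q^{D+1}\ge r$, we can choose $t$ distinct polynomials of degree at most
$D$ over $\mathbb F_q$. Let the columns of $E\in\{0,1\}^{q^2\times t}$ be the
incidence vectors of their graphs. Each column has $q$ ones, and two different
columns have inner product at most $D$. Taking the inner product with
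$E_{\cdot j}$ shows that
\begin{equation}\label{eq:coh}
 Ey=E_{\cdot j}\ \text{ and }\ y_j=0\qquad\Longrightarrow\qquad\norm y_1\ge q/D .
\end{equation}

Let the rows of $E'$ be a basis of the row space of $E$, and put
$t':=r-b\rank E$. Since $bq^2\le7r/16$, we have $t'\ge t$. Let $C$ be block
diagonal, with $b$ blocks equal to $E'$ followed by one block $I_{t'}$. It has
$r$ independent rows and $n=bt+t'>k$ columns. Let $X_0\in\R^{n\times t}$ consist
of $b+1$ stacked copies of $I_t$ followed by zero rows, and put $B:=CX_0$. The
last block shows that $\rank B=t$, and $\zeta_1(N)\le(b+1)t\le2bt$.

A $k$-subset $K$ omits at least $bt/2$ of the first $bt$ indices. Let $X$ solve
$CX=B$ and be supported on $K$. If $K$ omits the $j$-th index of one of the first
$b$ blocks, then the part $y$ of $X_{\cdot j}$ in that block satisfies the
hypothesis of \eqref{eq:coh}. Different omitted indices give disjoint sets of
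entries of $X$. Hence $\zeta_1(K)\ge btq/(2D)$, and
\[
 \frac{\zeta_1(K)}{\zeta_1(N)}\ge\frac q{4D}\ge\frac{\eta x}{128}
 \ge\frac{\eta}{128\sqrt2}\cdot\frac r{\sqrt{k-r+1}} .\qedhere
\]
\end{proof}

\begin{coro}\label{cor:p}
For fixed $p\in(1,2]$ and all $k\ge r+\sqrt r$,
\[
 L_p(r,k)=\Theta\Big(1+\frac{r^{1/p}}{\sqrt{k-r+1}}\Big).
\]
For $p=1$ and fixed $\eta\in(0,1)$, the same holds when
$r+\sqrt r\le k\le r^{2-\eta}$. In that range the guarantee of
Corollary~\ref{cor:main}(2) for arbitrary row norms therefore has the
best-possible order.
\end{coro}

\begin{proof}
Combine Corollary~\ref{cor:main}(3) with Theorem~\ref{thm:p}. For $p>1$, take
$\eta:=2-2/p$. When $k>\max\{2r,r^{2/p}\}$, we have
$r^{1/p}/\sqrt{k-r+1}\le\sqrt2$, and the trivial bound $L_p\ge1$ suffices.
\end{proof}

\section{Concluding remarks}

The number of rows needed for a bounded loss depends on the geometry of the row
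norm. With the $\ell_p$-norm on the rows, $2r$ rows suffice for each fixed
$p\in[2,\infty)$, while order $r^{2/p}$ rows are necessary and sufficient for
$1<p<2$. For the $1$-norm the exponent is $2$. Backward elimination attains all
of these, and for the $2{,}1$-norm it attains the asymptotically exact constant.
It solves many convex problems, whereas the method of \cite{FL} solves one, and
we have not compared the two computationally.

The main gap is the window $r\le k<r+\sqrt r$. Because $L_2(r,k)$ is
nonincreasing in $k$, Theorem~\ref{thm:p} gives a lower bound of order $r^{1/4}$
throughout that window, while our upper bound rises to $\sqrt r$ at $k=r$. We
have also not determined the order of $L_1(r,k)$ for $k=r^{2-o(1)}$, or that of
$L_p(r,k)$ for $p>2$ and $k-r=o(r)$.

\end{document}
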